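# Central vs Local: The Exact Power of Private Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Drawing parameters from a Bayesian or Gibbs posterior is a standard route to differential privacy. We determine which statistical problems can be solved this way. On any data domain, they are exactly the problems that can be solved under *local* privacy. This holds for arbitrary priors, unbounded losses, finitely many adaptive draws, and approximate privacy with total $\delta<1/2$. The constant $1/2$ is sharp. For risk minimization, posterior sampling learns exactly what pure differential privacy learns, which answers a question of Wang, Lei and Fienberg. We also prove polynomial separations in dimension $d$. A test that takes $O(1)$ records under pure privacy takes $\Omega(d)$ by posterior sampling. Estimating a mean by one purely private draw from a fixed posterior takes $\Theta(d^2)$ records, against $\tilde O(d)$ for general algorithms.

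## 1 Introduction

Wang et al. (2016) ask "*if it is possible to design a generic privacy-preserving analysis mechanism that is applicable to a wide class of learning problems*". The natural candidate is posterior sampling: choose a prior and a per-record loss, and release a draw from the resulting posterior. Wang et al. note that it learns every privately learnable PAC problem. They leave open whether it does so in Vapnik's general learning setting.

We study the question for all statistical tasks, including estimation and testing. There are two standard settings to compare with. In the *central* model, a trusted curator sees the data and only its output must be private. In the much weaker *local* model, each record is randomized before anyone sees it. Posterior sampling needs a curator, and it can be strengthened in three ways:

*(i)* by using a surrogate loss and a larger parameter space, and decoding the draw afterwards;

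*(ii)* by allowing unbounded losses and improper priors, under $(\epsilon,\delta)$-privacy;

*(iii)* by making several draws, each chosen in light of the earlier ones.

With these freedoms it includes the Gaussian mechanism on sums and full-batch noisy gradient descent. One might expect it to capture the central model. We show that it captures the local model instead.

We prove the following.

- An $(\epsilon,\delta)$-private posterior with $\delta<1/2$ automatically satisfies a quadratic group-privacy bound (Theorem 1). General private algorithms do not.
- A task is solvable by private posterior sampling if and only if it is solvable in the local model. One purely private draw then suffices (Theorem 2).
- The question of Wang et al. has a positive answer, and allowing $\delta>0$ makes no further problem learnable by posterior sampling. We bound the sample complexity of every learning problem to within a square (Theorem 3 and Corollary 1).
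- In high dimension, posterior sampling needs polynomially more data than general private algorithms (Theorems 4 and 5).

Section 2 discusses earlier work. Section 3 sets up the model and proves the group-privacy bound. Section 4 gives the characterization, Section 5 applies it to learning, and Section 6 treats high dimension.

## 2 Related work

**Privacy of posterior sampling.** A posterior with bounded loss is an instance of the exponential mechanism (McSherry & Talwar, 2007), so it is private (Wang et al., 2015; Dimitrakakis et al., 2017). Later work relaxes boundedness through weaker privacy notions (Minami et al., 2016; Geumlek et al., 2017; Hu et al., 2024; Zhou & Liu, 2026) or changes the loss (Jewson et al., 2023). These papers give sufficient conditions for privacy. We derive necessary ones.

**Universality and limits.** Gibbs sampling attains optimal rates in private convex optimization (Bassily et al., 2014; Gopi et al., 2022; Ganesh et al., 2023). The closest positive result is that of Beimel et al. (2013), who show that the exponential mechanism is complete for pure private PAC learning. The pure-privacy part of Theorem 3 is a direct adaptation of their argument. The published negative results that we know of concern the asymptotic variance of regular losses (Foulds et al., 2016; Awan et al., 2019). Bun & Steinke (2016) prove quadratic group privacy and square-root packing bounds *assuming* concentrated privacy. We obtain such bounds from $(\epsilon,\delta)$-privacy and the form of the posterior.

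**Tools.** Sablayrolles et al. (2019) show that the log-likelihood ratio between neighboring Gibbs posteriors is the loss of the record plus a calibration term. Equation (2) is the replace-one form of their identity. Geumlek et al. (2017) express divergences between posteriors through normalizing constants. Rejection sampling from a data-independent proposal is used in the local model by Kasiviswanathan et al. (2011) and Bassily & Smith (2015). Section 6 uses the spectral bound for the inner product (Chor & Goldreich, 1988) and planting (Achlioptas & Coja-Oghlan, 2008). Its potential argument is related to the obstruction to approximating Lipschitz functions by differences of convex functions (Cepedello Boiso, 1998).

## 3 Posterior sampling model

### 3.1 Posteriors and samplers

A dataset is $S=(z_1,\dots,z_N)\in\mathcal Z^N$, with $N\ge2$. A family of output laws $P_S$ is *$(\epsilon,\delta)$-private* if $P_S(E)\le e^\epsilon P_{S'}(E)+\delta$ for all events $E$ and all $S,S'$ that differ in one record. It is *$\epsilon$-private*, or purely private, if $\delta=0$. All maps and densities are assumed jointly measurable.

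Let $\pi$ be a $\sigma$-finite measure on $\Theta$, let $\ell:\Theta\times\mathcal Z\to(-\infty,+\infty]$, and put $w=e^{-\ell}$. The *posterior* is

$$P_S(d\theta)=e^{-F(S)}\prod_{i=1}^N w(\theta,z_i)\,\pi(d\theta),\tag{1}$$

where the normalizer $F(S)$ is assumed finite for every $S\in\mathcal Z^N$.

A loss with values in $[0,\epsilon/2]$ gives an $\epsilon$-private posterior. The Gaussian mechanism $\mathcal N(\sum_i g(z_i),\sigma^2I)$ is the case $\pi=\mathcal N(0,\sigma^2I)$ and $\ell=-\langle\theta,g(z)\rangle/\sigma^2$.

**Definition 1 (Posterior sampler).** A sampler tosses data-independent coins $\omega$ and makes $T$ draws from posteriors of the form (1), all on the same dataset. The parameter space, prior and loss of draw $t$ may depend on $N$, $\omega$ and the earlier draws. Whatever their values, this posterior must be $(\epsilon_t,\delta_t)$-private, for numbers $\epsilon_t,\delta_t$ fixed in advance. The output is any function of $\omega$ and the draws.

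Privacy is required of the draws themselves. Otherwise a sharply peaked posterior could hand the histogram of the data to an arbitrary algorithm.

**Definition 2 (Task).** A task is a family of distributions $D$ on $\mathcal Z$, each with a set $V_D$ of valid outputs. A class of algorithms *solves* the task if, for every $\beta>0$, some member uses a finite i.i.d. sample and outputs an element of $V_D$ with probability at least $1-\beta$, for every $D$ in the family.

**Notation.** The affinity of two laws is $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. The following fact holds for any algorithm and is proved in Appendix A.1.

**Property 1.** *Under $(\epsilon,\delta)$-privacy with $\delta<1/2$, datasets that differ in at most two records satisfy $\mathrm{Aff}(P_S,P_{S'})\ge e^{-\Delta/2}$, with $\Delta=2\epsilon+2\ln\frac1{1-2\delta}$. If $\epsilon^2+4\delta\le1/2$, one may take $\Delta=3\epsilon^2+12\delta$.*

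We use the smaller applicable value. Thus $\Delta=O(\epsilon^2+\delta)$ when $\epsilon\le1$ and $\delta\le1/4$. For a sampler, $\Delta_t$ is the value at draw $t$, and $\Delta_{\rm tot}=\sum_t\Delta_t$.

### 3.2 Approximate privacy implies group privacy

Fix a record $z_0$. Let $S_0=(z_0,\dots,z_0)$, $Q=P_{S_0}$ and $\Theta_0=\{\theta:w(\theta,z_0)>0\}$. On $\Theta_0$, the density of $P_{(z,z_0,\dots,z_0)}$ with respect to $Q$ is

$$r_z(\theta)=e^{\tau(z)-\ell(\theta,z)+\ell(\theta,z_0)},\qquad \tau(z)=F(S_0)-F(z,z_0,\dots,z_0).\tag{2}$$

For any dataset, it follows that on $\Theta_0$

$$\frac{dP_S}{dQ}=e^{-G(S)}\prod_i r_{z_i},\qquad G(S)=F(S)-F(S_0)+\sum_i\tau(z_i).\tag{3}$$

**Theorem 1.** *Suppose the posterior (1) is $(\epsilon,\delta)$-private with $\delta<1/2$. Then:*

*(a) $|G(S)|\le\Delta N^2/2$ for every $S$.*

*(b) $\mathrm{KL}(P_S\|Q)\le\frac32\Delta N^2$ for every $S$ that contains $z_0$.*

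*(c) For every $S$ and $M>0$, the set $A_S=\{\theta\in\Theta_0:\max_i r_{z_i}(\theta)\le M\}$ satisfies*
$$P_S(A_S)\ge1-\delta-Ne^{\epsilon+\Delta N}/M.$$

*Proof.* Fix $U\in\mathcal Z^{N-2}$ and records $x,y,x',y'$. The two datasets $(x,y,U)$ and $(x',y',U)$ together contain the same records as $(x,y',U)$ and $(x',y,U)$. By (1),

$$e^{\frac{F(x,y,U)+F(x',y',U)}2}\,\mathrm{Aff}(P_{x,y,U},P_{x',y',U})=e^{\frac{F(x,y',U)+F(x',y,U)}2}\,\mathrm{Aff}(P_{x,y',U},P_{x',y,U}).$$

Both affinities lie in $[e^{-\Delta/2},1]$ by Property 1. Hence

$$\big|F(x,y,U)-F(x',y,U)-F(x,y',U)+F(x',y',U)\big|\le\Delta.\tag{4}$$

Now let $U\in\mathcal Z^{N-1}$ have $j$ records different from $z_0$. Replace them by $z_0$ one at a time. By (4) and the symmetry of $F$, each replacement changes $F(z,U)-F(z_0,U)$ by at most $\Delta$. The final value is $-\tau(z)$, so

$$|G(z,U)-G(z_0,U)|\le j\Delta.\tag{5}$$

Since $G(S_0)=0$, summing (5) along a path from $S_0$ to $S$ gives (a).

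The law $P_{z_0,U}$ is carried by $\Theta_0$. By (3) and (5), every record $z$ satisfies

$$\mathbb E_{P_{z_0,U}}[r_z]=e^{G(z,U)-G(z_0,U)}\,P_{z,U}(\Theta_0)\le e^{\Delta N}.\tag{6}$$

If $S$ contains $z_0$, Jensen's inequality gives

$$\mathrm{KL}(P_S\|Q)=\sum_i\mathbb E_{P_S}\ln r_{z_i}-G(S)\le\Delta N^2+\Delta N^2/2,$$

which is (b).

For (c), let $S'$ be $S$ with its first record replaced by $z_0$. Markov's inequality and (6) give $P_{S'}(A_S^c)\le Ne^{\Delta N}/M$. Privacy transfers this bound to $P_S$. ∎

For a general algorithm, the group-privacy guarantee becomes void after about $\ln(1/\delta)/\epsilon$ changes. This is what lets approximately private algorithms work on infinite domains. For a posterior, the guarantee for pairs of records controls the whole dataset.

## 4 Equivalence with local privacy

In an *$\epsilon$-local protocol*, each record passes through its own $\epsilon$-private channel, chosen using public coins. The output is a function of the coins and the messages. A *finite protocol* is defined in the same way, except that record $i$ sends a message $m_i(\omega,z_i)$ from a fixed finite alphabet, with no privacy requirement.

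**Theorem 2.** *Fix $\epsilon>0$. For any task on any domain, the following are equivalent.*

1. *It is solved by posterior samplers with finitely many draws, finite $\epsilon_t$, and $\sum_t\delta_t<1/2$.*
2. *It is solved by samplers that make one $\epsilon$-private draw.*
3. *It is solved by $\epsilon$-local protocols.*
4. *It is solved by finite protocols.*

*The statement is false if $1/2$ is replaced by any larger constant.*

*Proof.* The implication $2\Rightarrow1$ is immediate.

**$1\Rightarrow4$.** Take a sampler with failure probability $\beta\le1$, and put $\gamma=\beta/(6T)$. We first simulate draw $t$ for a given history. Use the notation of Theorem 1 with $M=Ne^{\epsilon_t+\Delta_tN}/\gamma$, so that $P_S(A_S)\ge1-\delta_t-\gamma\ge1/3$.

The coins supply independent candidates $\theta^1,\dots,\theta^K\sim Q$ and uniform variables $u_{ik}\in(0,1)$. Record $i$ sends the $K$ bits

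$$\mathbf 1\big[Mu_{ik}\le r_{z_i}(\theta^k)\le M\big].$$

A candidate is accepted if all $N$ of its bits equal one. By (3), the sub-probability law of an accepted candidate is $M^{-N}e^{G(S)}\mathbf 1_{A_S}P_S$. The first accepted candidate therefore has law $P_S(\cdot\mid A_S)$.

By Theorem 1(a), each candidate is accepted with probability at least $M^{-N}e^{-\Delta_tN^2/2}/3$. This bound does not depend on $S$ or on the history. Choose $K$ so that, for every $t$, the probability of accepting no candidate is at most $\gamma$. In that event the protocol aborts.

To simulate all draws, let the coins specify a $K$-ary tree of depth $T$. The children of a node are the candidates for the next draw, given the history that the node represents. Each record sends its bits for all nodes, and the output is computed by following first accepted children.

For each $S$, the law of a non-aborted transcript has density at most

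$$\prod_t(1-\delta_t-\gamma)^{-1}\le\Big(1-\sum_t(\delta_t+\gamma)\Big)^{-1}\le3$$

with respect to the true law. The protocol thus fails with probability at most $3\beta+T\gamma\le4\beta$.

**$3\Rightarrow4$.** Let $C$ be the channel of a record $z$. The coins supply $K$ candidates from $C(z_0)$. The record accepts each with probability $e^{-\epsilon}\,dC(z)/dC(z_0)$ and sends the index of the first accepted one. That candidate has law $C(z)$. None is accepted with probability $(1-e^{-\epsilon})^K$, which can be made arbitrarily small.

**$4\Rightarrow2$ and $4\Rightarrow3$.** Take a finite protocol on $n$ records. Given its coins, the map $\phi(z)=(m_1(\omega,z),\dots,m_n(\omega,z))$ takes values in a fixed finite set $Y$.

It suffices to estimate the law of $\phi(z)$ with expected total variation error tending to zero, uniformly in $D$ and $\omega$. Indeed, we can then draw $n$ values from the estimate and use coordinate $i$ of value $i$ as message $i$. This increases the failure probability by at most $n$ times the expected error.

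In the local model, randomized response on $Y$ gives such an estimate. For a posterior, take the uniform prior on $[0,1]^Y$ and the loss $\frac{\epsilon}{2|Y|}\|\theta-e_{\phi(z)}\|^2\in[0,\epsilon/2]$, where $e_y$ is a standard basis vector. The posterior is a Gaussian centered at the empirical histogram, with variance $|Y|/(\epsilon N)$ per coordinate, restricted to the cube. As $N\to\infty$, the projection of the draw onto the simplex is the required estimate.

**Sharpness.** Let $\mathcal Z=\{1,2,\dots\}$, and let the task be to output $x$ when $D$ is the point mass at $x$. Given its coins, a finite protocol has a bounded number of possible outputs. Its success probabilities are therefore summable over $x$, so finite protocols do not solve this task.

Now take $N=4$, $\Theta=\{0\}\cup\mathcal Z$, and $L_x=2^x/\gamma$ with $0<\gamma\le1$. Set $\pi(0)=w(0,\cdot)=1$, $\pi(x)=L_x^{-3}$ and $w(x,z)=L_x^{\mathbf 1[z=x]}$. A value $x$ that occurs $h$ times has weight $L_x^{h-3}$. Up to $\gamma$ in total variation, the posterior is:

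- the point mass at $x$, if $x$ occurs four times;
- uniform on $\{0,x\}$, if $x$ occurs three times;
- the point mass at $0$ otherwise.

It is thus $(0,\frac12+2\gamma)$-private, and it succeeds with probability at least $1-\gamma$. ∎

Theorem 2 concerns solvability, and its reductions do not preserve sample size. No reduction could: parities on $d$ bits are learned by one posterior draw from $O(d)$ records, but need exponentially many in the local model (Kasiviswanathan et al., 2011). The next two sections give quantitative bounds.

## 5 Learning by posterior sampling

### 5.1 Sample complexity

For a task, define

$$\mathcal R=\inf_\pi\sup_D\,\ln\frac1{\pi(V_D)},$$

where $\pi$ ranges over probability measures on outputs. This is a fractional form of the representation dimension of Beimel et al. (2013).

A *learning problem* consists of a set $\mathcal H$ and a cost $L:\mathcal H\times\mathcal Z\to[0,1]$. Write $L_D$ and $L_S$ for the population and empirical risks. For each $\alpha>0$, it defines a task over all $D$, with $V_D=\{h:L_D(h)\le\inf L_D+\alpha\}$. Let $\mathcal R(\alpha)$ be the corresponding value of $\mathcal R$. The problem is *learnable* by a class of algorithms if the class solves this task for every $\alpha$.

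**Theorem 3.**

*(a) Suppose a posterior sampler with all $\delta_t<1/2$ is $(1,1/4)$-private as a whole, and succeeds on a task with probability $2/3$ from $N$ records. Then $\mathcal R\le11\Delta_{\rm tot}N^2+5$.*

*(b) If any $\epsilon$-private algorithm succeeds with probability $2/3$ from $N$ records, then $\mathcal R\le\epsilon N+1$.*

*(c) For a learning problem, some $\epsilon$-private posterior with loss proportional to $L$ has expected excess risk at most $3\alpha$ once*
$$N\ge(\mathcal R(\alpha)+1)\max\Big(\frac2{\epsilon\alpha},\frac1{\alpha^2}\Big).$$

*Proof.* For (a) and (b), let $\pi$ be the law of the output on $S_0$. Part (b) follows from ordinary group privacy, which gives $\pi(V_D)\ge\frac23e^{-\epsilon N}$.

For (a), let $\nu$ be the law of the output on $(z_0,z_2,\dots,z_N)$, with $z_2,\dots,z_N$ drawn from $D$. Privacy gives $\nu(V_D)\ge(\frac23-\frac14)/e>\frac17$. Apply Theorem 1(b) to each draw, conditionally on the past. The chain rule, data processing and convexity give $\mathrm{KL}(\nu\|\pi)\le\frac32\Delta_{\rm tot}N^2$. The claim follows because

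$$\mathrm{KL}(\nu\|\pi)\ge\nu(V_D)\ln\frac1{\pi(V_D)}-\ln2.$$

For (c) we use a standard PAC-Bayesian argument (Catoni, 2007). Take a probability prior $\pi$ and $\ell=\lambda L$. The Donsker–Varadhan inequality and Hoeffding's lemma give

$$\mathbb E\,L_D(h)\le\mathbb E\Big[L_S(h)+\frac{\mathrm{KL}(P_S\|\pi)}{\lambda N}\Big]+\frac\lambda8.$$

The posterior minimizes the expected empirical risk plus this divergence term. Comparing it with $\pi(\cdot\mid V_D)$ yields

$$\mathbb E\,L_D(h)-\inf L_D\le\alpha+\frac{\ln(1/\pi(V_D))}{\lambda N}+\frac\lambda8.\tag{7}$$

Choose $\lambda=\min(\epsilon/2,\alpha)$ and a prior that attains $\mathcal R(\alpha)+1$. ∎

**Corollary 1.** *For a learning problem, the following are equivalent.*

1. *It is learnable under pure privacy.*
2. *$\mathcal R(\alpha)<\infty$ for every $\alpha>0$.*
3. *It is learnable by the exponential mechanism on the empirical risk, with one fixed prior on $\mathcal H$.*
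4. *It is learnable by posterior samplers with $\sum_t\delta_t<1/2$.*

*Proof.* Theorem 3(b) gives $1\Rightarrow2$. For $2\Rightarrow3$, take $\pi=\sum_{k\ge1}2^{-k}\pi_k$, where $\pi_k$ attains $\mathcal R(1/k)+1$, and take $\lambda=N^{-1/2}$. By (7), the expected excess risk tends to zero uniformly in $D$. The implication $3\Rightarrow4$ is immediate, and Theorem 2 gives $4\Rightarrow1$. ∎

The implication $1\Rightarrow3$ answers the question of Wang et al. (2016), with the base measure of the mechanism chosen for the problem. The implication $4\Rightarrow1$ shows that surrogate losses, adaptivity and $\delta>0$ make nothing else learnable.

### 5.2 Examples

For one draw with $\epsilon\le1$ and $\delta\le1/4$, Theorem 3(a) gives $N=\Omega\big(\sqrt{\mathcal R/(\epsilon^2+\delta)}\big)$ whenever $\mathcal R\ge6$. If $m$ distributions have disjoint valid sets, then $\mathcal R\ge\ln m$. In the examples below, $\epsilon$, $\delta>0$ and the accuracy are small constants.

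**Finding a mode.** Let $\mathcal H=\mathcal Z=\{1,\dots,m\}$ and $L(h,z)=\mathbf 1[h\ne z]$. A posterior draw needs $\Omega(\sqrt{\ln m})$ records. Adding Gaussian noise to the histogram achieves this, so the square root in the bound is tight. General $(\epsilon,\delta)$-private algorithms need only $O(1)$ records (Korolova et al., 2009).

**Unrestricted classification.** For all binary labelings of $k$ points, $\mathcal R(\alpha)\le k\ln2$, and $\Omega(k)$ records are needed even without privacy. The linear dependence in Theorem 3(c) is therefore also tight.

**An unbounded Gaussian mean.** Estimating the mean of $\mathcal N(\mu,1)$ over $\mu\in\mathbb R$ has $\mathcal R=\infty$. No prior and loss solve it, although $O(1)$ records suffice under $(\epsilon,\delta)$-privacy (Karwa & Vadhan, 2018).

## 6 Separations in high dimension

Outside risk minimization, posterior sampling is weaker even than pure privacy.

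### 6.1 Testing an inner product

Let $\mathcal Z_d=\{1,2\}\times\mathbb F_2^d$. The distribution gives mass $1/2$ to each side. It is promised that $\langle x,y\rangle$ has the same value $b\in\mathbb F_2$ for all $(1,x)$ and $(2,y)$ in its support. The task is to output $b$.

For $\epsilon\le1$, an $\epsilon$-private algorithm needs $O(\ln(1/\beta)/\epsilon)$ records. It splits the records into pairs, sums $(-1)^{\langle x,y\rangle}$ over the pairs with opposite sides, and adds Laplace noise.

**Theorem 4.** *Suppose a posterior sampler has $\epsilon_t\le1/4$ and $\delta_t\le1/50$ for all $t$, with $\Delta_{\rm tot}\le d/32$ and $N\le d/20$. Then, on some distribution, it succeeds with probability at most $1/2+2^{-\Omega(d)}$.*

*Proof.* We first bound the interaction between two records and then apply a hybrid argument. Write $\|\cdot\|$ for the operator norm of a matrix and $\circ$ for the entrywise product.

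**Two records.** Fix all records but two, $x$ and $y$, and let $\Psi(x,y)$ be the probability of output $1$. We claim that every matrix $H$ satisfies

$$\|\Psi\circ H\|\le e^{4\Delta_{\rm tot}}\|H\|.\tag{8}$$

We use a Schur product inequality. If $\int f_x^2\,d\nu\le A$ for all records $x$, and $\|M_\theta\|\le B$ for all $\theta$, then

$$\Big\|\Big(\int f_x(\theta)f_y(\theta)M_\theta(x,y)\,\nu(d\theta)\Big)_{x,y}\Big\|\le AB.\tag{9}$$

Indeed, the bilinear form at unit vectors $p,q$ is at most $B\int\|p\circ f(\theta)\|_2\,\|q\circ f(\theta)\|_2\,d\nu$. By Cauchy–Schwarz this is at most $AB$.

Fix the coins and the history before draw $t$. Let $\nu$ be the prior multiplied by the weights $w$ of the other $N-2$ records. Let $e_x$ be $w(\cdot,x)$ normalized in $L^2(\nu)$. Then $\langle e_x,e_{z_0}\rangle$ is the affinity between the posteriors in which the two free records are $(x,x)$ and $(z_0,z_0)$. It is at least $e^{-\Delta_t/2}$. Hence

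$$f_x:=\frac{e_x}{\langle e_x,e_{z_0}\rangle}=e_{z_0}+v_x,\qquad v_x\perp e_{z_0},\qquad\|f_x\|_2^2\le e^{\Delta_t},\qquad\|v_x\|_2^2\le e^{\Delta_t}-1.$$

The posterior at $(x,y)$ has density $f_xf_y/(1+\langle v_x,v_y\rangle)$ with respect to $\nu$. Our assumptions give $\Delta_t\le1/2$, so $e^{\Delta_t}-1<1$. If $\Psi_\theta$ is the probability of output $1$ after drawing $\theta$, the probability before the draw is

$$\sum_{j\ge0}(-\langle v_x,v_y\rangle)^j\int f_xf_y\,\Psi_\theta(x,y)\,d\nu.$$

Multiply by $H(x,y)$, and apply (9) once to the integral and once to each factor $\langle v_x,v_y\rangle$. The resulting norm is at most $\sup_\theta\|\Psi_\theta\circ H\|$ times

$$\frac{e^{\Delta_t}}{2-e^{\Delta_t}}\le e^{4\Delta_t}.$$

After the last draw, the output probability is a constant in $[0,1]$. Backward induction and averaging over the coins prove (8).

**The hard distributions.** Let $k=\lfloor d/8\rfloor$. For $\Gamma\in\mathbb F_2^{k\times k}$, let $\mu_\Gamma$ be uniform over the tuples $(x_1,\dots,x_k,y_1,\dots,y_k)$ with $\langle x_i,y_j\rangle=\Gamma_{ij}$. Let $J$ be the all-ones matrix.

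Draw a tuple from $\mu_{bJ}$. The distribution $D$ picks a side uniformly and returns the sum of a uniform odd-sized subset of the vectors on that side. It satisfies the promise with value $b$.

Condition on the sides and the subsets of the $N$ records. The subsets on each side have linearly independent indicator vectors, except with probability at most $2^{N+1-k}$. In that case, complete each family to a basis of odd-weight vectors. The two resulting changes of basis preserve $\mu_{bJ}$.

We may therefore treat the records as distinct members of a tuple drawn from $\mu_{bJ}$. Let $\Psi$ be the probability of output $1$, as a function of that tuple.

**The hybrid.** Pass from $\Gamma=0$ to $\Gamma=J$ one entry at a time. To change entry $(i,j)$, consider the uniform law on tuples that satisfy all the other constraints. Put $\chi=(-1)^{\langle x_i,y_j\rangle}$.

Given the other vectors, $x_i$ and $y_j$ are independent and uniform on affine subspaces of codimension at most $k$. Their probability vectors have Euclidean norm at most $2^{(k-d)/2}$. The matrix $H(x,y)=(-1)^{\langle x,y\rangle}$ has norm $2^{d/2}$. So (8) gives

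$$|\mathbb E\chi|,\ |\mathbb E[\Psi\chi]|\le\eta:=e^{d/8}\,2^{k-d/2}\le2^{-0.19d}.$$

If $x_i$ or $y_j$ is not a record, then $\Psi$ depends on at most one of them and (8) holds trivially.

The expectations of $\Psi$ under the two adjacent hybrids are $\mathbb E[\Psi(1\pm\chi)]/\mathbb E[1\pm\chi]$. For $\eta\le1/2$, each is within $4\eta$ of $\mathbb E\Psi$. The probabilities of output $1$ for $b=0$ and $b=1$ thus differ by at most $8k^2\eta+2^{N+1-k}=2^{-\Omega(d)}$. ∎

Now take the disjoint union of these tasks over all $d$. The pairing algorithm still solves it under pure privacy. By Theorems 2 and 4, posterior samplers with $\sum_t\delta_t<1/2$ do not, whatever their $\epsilon_t$.

### 6.2 Mean estimation

Consider distributions on $\{-1,1\}^d$ with covariance at most $6I$. The goal is to estimate the mean $m(D)$ within Euclidean distance $\alpha$, with probability $2/3$. General $\epsilon$-private algorithms do so with $\tilde O(d/(\epsilon\alpha^2))$ records (Hopkins et al., 2022).

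Unlike our other lower bounds, the next one requires that the prior and the loss do not depend on the coins. They remain otherwise arbitrary, as does the decoding of the draw.

**Theorem 5.** *Let $\epsilon\le1$, let $d$ exceed an absolute constant, and let $\alpha$ be below an absolute constant. Mean estimation by one $\epsilon$-private draw from a fixed posterior has sample complexity $\Theta(d^2/(\epsilon\alpha^2))$.*

*Proof.* For the upper bound, take the uniform prior on $[-1,1]^d$ and the loss $\epsilon\|\theta-z\|^2/(8d)\in[0,\epsilon/2]$. The posterior is a Gaussian centered at the empirical mean $\bar z$, with variance $4d/(\epsilon N)$ per coordinate, restricted to the cube. Restriction does not increase the second moment about $\bar z$. Hence $\mathbb E\|\theta-m(D)\|^2\le8d^2/(\epsilon N)+2d/N$, and Markov's inequality concludes.

For the lower bound, absorb the coins into $\theta$ and write the output as $g(\theta)$. Pure privacy gives $r_z\le e^\epsilon r_{z'}$ for all $z,z'$. In (3), divide each $r_z$ by $\max_{z'}r_{z'}$ and move the factor into the prior. We may thus assume that $\pi$ is a probability measure and that $w_\theta:=w(\theta,\cdot)\in[e^{-\epsilon},1]$.

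Put $a=\alpha+2\sqrt{12d/N}$. The standard non-private bound for product distributions is $N=\Omega(d/\alpha^2)$. It gives $a=O(\alpha)$, so we may assume $a\le1/24$ and $N\ge d$.

**Planting.** Write $D(w_\theta)$ for the expectation of $w_\theta$ under $D$, and define

$$D^\theta\propto w_\theta D,\qquad Q_D(d\theta)\propto D(w_\theta)^N\pi(d\theta),\qquad\Phi(D)=\Big(\int D(w_\theta)^Nd\pi\Big)^{1/N}\in[e^{-\epsilon},1].$$

The density $dD^\theta/dD$ lies in $[1/e,e]$, so the covariances of $D^\theta$ and $D$ are within a factor $e$.

Suppose $\mathrm{Cov}(D)\preceq2I$. Then the accuracy guarantee applies to every $D^\theta$. Draw $\theta'\sim Q_D$, then $S\sim(D^{\theta'})^N$, then $\theta\sim P_S$. With probability at least $2/3$, we have $\|g(\theta)-m(D^{\theta'})\|\le\alpha$.

The conditional law of $\theta'$ given $S$ is $P_S$, so $(\theta,S)$ and $(\theta',S)$ have the same law. By Chebyshev's inequality, each of $m(D^\theta)$ and $m(D^{\theta'})$ is within $\sqrt{12d/N}$ of $\bar z$ with probability at least $11/12$. Therefore

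$$Q_D\big\{\theta:\|g(\theta)-m(D^\theta)\|\le a\big\}\ge1/2.\tag{10}$$

**A random walk.** Let $D_\mu$ be the product distribution with mean $\mu\in[-\frac12,\frac12]^d$. Put $k=\lceil d/2\rceil$ and $\sigma=48a/\sqrt k\le1/4$.

Suppose $k$ coordinates satisfy $|\mu_j|\le1/4$, and let $s$ be a uniform sign vector supported on them. Appendix A.2 deduces from (10) that

$$\mathbb E_s\,\Phi(D_{\mu+\sigma s})\ge\Phi(D_\mu)+\frac{k}{160eN}.\tag{11}$$

Start at $\mu=0$ and take such steps for as long as $k$ suitable coordinates exist. The walk stays in $[-\frac12,\frac12]^d$, and each step raises $\|\mu\|^2$ by $(48a)^2$ in expectation. The number of steps $n_*$ therefore has finite expectation.

At the end $\|\mu\|^2\ge d/32$, so optional stopping gives $\mathbb E n_*\ge d/(32(48a)^2)$. The potential $\Phi$ can increase by at most $1-e^{-\epsilon}\le\epsilon$ in total. By (11),

$$\epsilon\ge\frac{k}{160eN}\,\mathbb E n_*=\Omega\Big(\frac{d^2}{N\alpha^2}\Big).\qquad∎$$

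## 7 Conclusion

Private posterior sampling solves exactly the tasks that local privacy solves. For risk minimization, these are all the problems learnable under pure privacy, and the plain exponential mechanism suffices. For testing, they form a strictly smaller class. In neither case does approximate privacy enlarge the class, because a private posterior always satisfies a quadratic group-privacy bound.

Two questions remain open. We do not have a polynomially tight formula for the sample complexity of tasks other than risk minimization. We also do not know whether Theorem 5 extends to randomly chosen priors and losses.

## A Derivations

### A.1 Affinity at distance two

We prove Property 1. Let $p,p'$ be the output densities on the two datasets, and let $q$ be the density on a common neighbor. Privacy gives $\int(q-e^\epsilon p)_+\le\delta$, and likewise for $p'$. Pointwise,

$$e^\epsilon\min(p,p')\ge q-(q-e^\epsilon p)_+-(q-e^\epsilon p')_+.$$

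Hence $\mathrm{Aff}\ge\int\min(p,p')\ge e^{-\epsilon}(1-2\delta)$, which is the first bound.

For the second, suppose $\epsilon^2+4\delta\le1/2$. Where $p\ge q$,

$$(\sqrt p-\sqrt q)^2\le(e^{\epsilon/2}-1)^2q+(p-e^\epsilon q)_+,$$

because the left side increases in $p$ with derivative at most one. The symmetric bound holds where $q\ge p$.

Since $(e^{\epsilon/2}-1)^2\le\epsilon^2/2$ for $\epsilon\le1$, we get $\int(\sqrt p-\sqrt q)^2\le\epsilon^2/2+2\delta$, and likewise for $p'$. The triangle inequality in $L^2$ gives $1-\mathrm{Aff}\le\epsilon^2+4\delta$. Finally, $-2\ln(1-x)\le3x$ on $[0,1/2]$.

### A.2 One step of the walk

We prove (11). The mixture $B_s=(D_\mu+D_{\mu+\sigma s})/2$ has covariance at most $(1+(48a)^2/4)I\preceq2I$. By (10), the set

$$E_s=\{\theta:\|g(\theta)-m(B_s^\theta)\|\le a\}$$

satisfies $Q_{B_s}(E_s)\ge1/2$.

**Each parameter lies in few sets.** Fix $\theta$ and let $f(\mu)=m(D_\mu^\theta)$. In the natural parameters $\operatorname{artanh}\mu_j$, the Jacobian of $f$ is $\mathrm{Cov}(D_\mu^\theta)$. On $[-\frac12,\frac12]^d$ this matrix lies between $\frac3{4e}I$ and $eI$, and the derivative of $\operatorname{artanh}$ lies in $[1,\frac43]$. Therefore

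$$\tfrac14\|\mu-\mu'\|\le\|f(\mu)-f(\mu')\|\le4\|\mu-\mu'\|.$$

Moreover,

$$m(B_s^\theta)=f(\mu)+\kappa_s\big(f(\mu+\sigma s)-f(\mu)\big),\qquad\kappa_s=\frac{D_{\mu+\sigma s}(w_\theta)}{2B_s(w_\theta)}\in[\tfrac14,1].$$

Split $[\frac14,1]$ into $144$ intervals of length $1/192$. If $\theta\in E_s\cap E_{s'}$ and $\kappa_s,\kappa_{s'}$ lie in the same interval, then

$$\kappa_s\|f(\mu+\sigma s)-f(\mu+\sigma s')\|\le2a+\frac{4\cdot48a}{192}=3a.$$

This gives $\sigma\|s-s'\|\le48a$, so $s$ and $s'$ differ in at most $k/4$ coordinates. By Hoeffding's inequality, $\theta$ lies in $E_s$ for at most a fraction $144e^{-k/8}$ of the sign vectors.

Write $\bar Q=Q_{D_\mu}$. By Markov's inequality, for large $k$, at least half of the sign vectors satisfy

$$\bar Q(E_s)\le288e^{-k/8}\le\tfrac12e^{-k/10}.\tag{12}$$

**The gain in potential.** Take expectations under $\bar Q$ and norms in $L^N(\bar Q)$. Define

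$$X=\frac{D_{\mu+\sigma s}(w_\theta)}{D_\mu(w_\theta)},\qquad c=\Big\|\frac{1+X}2\Big\|_N,\qquad Y=\frac{1+X}{2c}.$$

Then $\|X\|_N=\Phi(D_{\mu+\sigma s})/\Phi(D_\mu)$ and $Y^N=dQ_{B_s}/d\bar Q$. Hölder's inequality gives $\|X\|_N\ge\mathbb E[XY^{N-1}]=2c-\mathbb EY^{N-1}$. Also $\mathbb EX\le2c-1$. Hence

$$\|X\|_N-\mathbb EX\ge1-\mathbb EY^{N-1}.$$

Suppose $s$ satisfies (12), and let $x=Q_{B_s}(E_s)\ge1/2$. On $E_s$, Hölder's inequality gives

$$\mathbb E[Y^{N-1}\mathbf 1_{E_s}]\le x^{1-1/N}\bar Q(E_s)^{1/N}\le xe^{-k/(10N)}.$$

Outside $E_s$ we use $Y^{N-1}\le Y^N+1/N$. Since $N\ge k\ge80$,

$$\|X\|_N-\mathbb EX\ge\tfrac12\big(1-e^{-k/(10N)}\big)-\frac1N\ge\frac k{80N}.$$

For the remaining sign vectors, $\|X\|_N\ge\mathbb EX$.

The signs are independent, so $\mathbb E_sD_{\mu+\sigma s}=D_\mu$ and $\mathbb E_sX=1$ for every $\theta$. Averaging over $s$ gives $\mathbb E_s\|X\|_N\ge1+k/(160N)$. Multiplying by $\Phi(D_\mu)\ge1/e$ proves (11).
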